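\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bj}{{\bm j}}
\newcommand{\bz}{{\bm z}}
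\newcommand{\Mask}{\textsc{Mask}}

\title{\textbf{Padded Quantum Samples versus Classical Samples:\\ An Exponential Separation in Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attaching an unknown \emph{pad} to every element of a quantum sample destroys the interference on which quantum learners usually rely. Nayak and Sinha used this to carry a classical lower bound for proper learning over to quantum samples, and hoped that other classical phenomena could be lifted in the same way. For sample complexity, random purification confirms this hope in general.

We show that for \emph{memory} the hope fails by an exponential margin. For every constant~$C$, we construct a task in which one bit of a target is to be learnt, in one pass, from noisy labels of uniformly random instances. Given~$t$ quantum samples with \emph{arbitrary} $p$-qubit pads, $O(\log t+p)$ qubits of memory suffice. Given as many as~$t^C$ classical samples, every learner needs~$t^{\delta}$ qubits, where~$\delta>0$ depends only on~$C$. The learners on both sides are quantum, and the lower bound is unconditional. In particular, random purification has no small-memory counterpart, even with polynomial overhead in the number of samples.

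We also find the pad length at which the advantage disappears. For distributions with small collision probability, samples whose random pads are a little more than twice as long as the memory behave like classical samples. Hence, for pad lengths~$p$ between~$5C\log t$ and~$t^{\delta}$, our task has memory complexity~$\Theta(p)$.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A central aim of quantum learning theory is to understand what is gained by receiving data in superposition. In the model of Bshouty and Jackson~\cite{BJ99}, a random labeled example~$z\sim D$ is replaced with the \emph{quantum sample} $\sum_z\sqrt{D(z)}\ket z$. When the instances are uniformly distributed, quantum samples can be far more useful than classical ones, as they allow Fourier sampling. In distribution-free PAC learning with unrestricted hypotheses, they save only a constant factor in sample complexity~\cite{AW18}.

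Nayak and Sinha~\cite{NS24} identified a simple mechanism that removes such advantages. Real data come with features that are irrelevant to the task. A quantum sample of such data has the form
\begin{equation}
\label{eq-padded}
\ket\psi \;=\; \sum_z \sqrt{D(z)}\,\ket z\ket{f_z}\enspace,
\end{equation}
where the \emph{pads}~$\ket{f_z}$ are unknown to the learner, but are the same in every copy. Their pads are basis states; we allow any unit vectors on~$p$ qubits. Nayak and Sinha showed that padding cancels the quantum speed-up for the Coupon Collector problem~\cite{ABCKRW20}, and thereby separated proper from improper quantum PAC learning. They suggested padding as a general means of transferring classical learning behaviour to the quantum setting.

For sample complexity, this suggestion has been borne out. The state in Eq.~\eqref{eq-padded} is a purification of a classical sample. Extending earlier work~\cite{SW22,CWZ24}, Tang, Wright, and Zhandry~\cite{TWZ25} gave an efficient channel that turns~$t$ copies of any state into~$t$ copies of one random purification of it; see also Ref.~\cite{Goldin26}. So a learner that copes with all pads may be run on classical samples, with no extra samples and polynomial extra time. It is tempting to conclude that padded quantum data are classical data in all but name.

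This leaves out a third basic resource, memory. Memory constraints can change the sample complexity of a problem drastically. Raz~\cite{Raz16}, proving a conjecture of Steinhardt, Valiant, and Wager~\cite{SVW16}, showed that learning parities takes quadratic memory or exponentially many samples. The same is now known for quantum learners that receive classical samples~\cite{LRZ23,QMem26}. The purification channel does not transfer such bounds to quantum samples, since it acts on all the samples at once. Is there a better simulation, perhaps one tailored to the learner and allowed many more samples? Or do padded samples retain a quantum advantage?

Our main result is that they retain an exponential one. Throughout, a learner reads its samples one at a time, in a single pass. Its \emph{memory} is all that it keeps from one sample to the next.

\begin{theorem}
\label{thm-main}
For every constant~$C\ge1$ there is a~$\delta>0$ such that for infinitely many~$t$ there is a random pair~$(D,G)$, consisting of a distribution~$D$ on strings of~$O(\log t)$ bits and a uniformly distributed sign~$G$, with the following properties.
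\begin{enumerate}
\item For every~$p\ge0$, there is a learner with~$O(\log t+p)$ qubits of memory that outputs~$G$ with probability~$1-o(1)$ from~$t$ padded quantum samples of~$D$, whatever the $p$-qubit pads are.
\item Every learner with at most~$t^\delta$ qubits of memory that receives at most~$t^C$ classical samples of~$D$ outputs~$G$ with probability at most~$\frac12+o(1)$.
\end{enumerate}
The probabilities include the choice of~$(D,G)$, and the implied constants depend only on~$C$.
\end{theorem}

The second part places no limit on the computation performed between samples. The theorem rules out any streaming form of random purification with polynomially many samples, and with memory and pad length polynomial in the sample length and~$\log t$. Indeed, composing such a procedure with the first learner would contradict the second part. It equally rules out simulations with these resources that depend on the learner.

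The learner in the first part stores a few whole samples, including their pads. Our second result shows that it must have room to do so.

\begin{theorem}
\label{thm-pads}
Let the pads~$f_z$ be independent, uniformly random $p$-bit strings, and suppose that $\kappa\coloneqq T^2\big(\sum_zD(z)^2+2^{-p}\big)\le1$.
\begin{enumerate}
\item A channel independent of~$D$ maps~$T$ classical samples to a state within~$O(\sqrt\kappa)$ of~$\E_f\,\ketbra\psi\psi^{\otimes T}$ in trace norm.
\item For a learner with~$S$ qubits of memory, replacing~$T$ padded quantum samples with~$T$ classical samples that carry fresh random pads changes the probability of any event concerning its output by~$O\big(\sqrt\kappa+T^22^{2S-p}\big)$.
\end{enumerate}
\end{theorem}

The first part is essentially known; it is a form of the calculation in Ref.~\cite{NS24} and of the standard analysis of random phase states~\cite{JLS18}. We include it to show that, for our task, classical pads of logarithmic length already remove all advantage for learners with unlimited memory. The second part is akin to lower bounds for purity testing with limited quantum memory~\cite{CCHL21,CGY24}. Together, the two theorems determine the memory needed for our task.

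\begin{corollary}
\label{cor-tight}
The task in Theorem~\ref{thm-main} may be chosen so that the following holds. For uniformly random $p$-bit pads with~$5C\log t\le p\le t^\delta$, and any number of padded samples between~$t$ and~$t^C$, the memory needed to output~$G$ with probability~$2/3$ is~$\Theta(p)$.
\end{corollary}

Exponential quantum savings in memory are known for classical data streams~\cite{GKKRW07,KPV24}, including random ones~\cite{ZZN26,BDJ26}. Those results compare quantum with classical \emph{machines}. Theorem~\ref{thm-main} compares two kinds of \emph{data} for quantum machines, so its lower bound has to hold against the algorithms in those works as well. Liu, Gong, Du, and Cai~\cite{LGDC24} showed that a purification helps in estimating properties of low-rank mixed states, when the learner cannot hold two copies coherently. Our states are classical distributions, and the learner in our lower bound can hold~$t^{\Omega(1)}$ samples.

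To see where the advantage comes from, note that a padded sample can be \emph{returned}. Further copies of~$\ket\psi$ let the learner reflect about this state. It can therefore select a sample with a given index~$j$, in superposition over~$j$, work on it for a long time, and then undo the selection. A classical sample leaves a record in the environment, and holding on to it decoheres~$j$. This does not matter when a sample can be used the moment it arrives, as is exploited in Ref.~\cite{ZZN26}. So we \emph{mask} the labels. Unmasking a sample requires solving a few instances of Forrelation~\cite{Aar10,AA15} on a table, which is itself available only through masked samples, and so on for~$L$ levels. With padded samples, each level provides quantum queries to the next. With classical samples, each level in effect provides only classical queries, and the polynomial gaps multiply.

The work lies in proving the last statement for a quantum memory. The total amount of hidden information is much smaller than the number of samples, so the state of the memory at the start of a time interval may depend on all of it. We use an induction that alternates between two properties of an interval. The first is that its channel has small Fourier coefficients, in an~$\ell_1$ sense, as a function of one table. The second is that the channel is blind to the masks encoded in that table. The step from the first to the second, which lengthens the interval, follows the method of Raz and Tal~\cite{RT19}, as extended to parities of instances in Ref.~\cite{GRZ21} and recast by Gaussian interpolation in Ref.~\cite{BS21}. The main new ingredient is the step from the second property to the first at the next level (Proposition~\ref{prop-key}). An entropy argument shows that few samples are remembered, and blindness is used to show that the others have a negligible effect. In this step we replace the incoming memory state with one of low degree, in the spirit of Lee, Raghavendra, and Steurer~\cite{LRS15}.

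Our task is designed for the separation. It has a fixed distribution on instances and noisy labels, and the exponent~$\delta$ we obtain is of order~$1/C$. We make no claim about distribution-free PAC learning.

\paragraph{Organization of the paper.}
Section~\ref{sec-prelim} fixes notation and defines the task, which we call Layered Forrelation. Sections~\ref{sec-upper} and~\ref{sec-lower} prove the first and second parts of Theorem~\ref{thm-main}, respectively. Section~\ref{sec-pads} proves Theorem~\ref{thm-pads} and Corollary~\ref{cor-tight}. Appendix~\ref{app-noise} establishes the properties of the noise operator that we use.

\section{Preliminaries}
\label{sec-prelim}

\paragraph{General notation.}
We write~$[n]=\{1,\dots,n\}$. For a sequence~$z$ and a set~$I$ of indices, $z_I$ is the corresponding subsequence. The operator, trace, and Frobenius norms are~$\norm\cdot$, $\norm\cdot_1$, and~$\norm\cdot_2$. A \emph{contraction} has operator norm at most~$1$. The positive part of a Hermitian matrix~$X$ is~$X_+$.

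\paragraph{Quantum information notation.}
See Ref.~\cite{Wat18} for background. Let~$\Phi$ be a linear map on $S$-qubit operators, with Choi matrix~$J(\Phi)=\sum_{a,b}\ketbra ab\otimes\Phi(\ketbra ab)$. For matrices~$A,B$ with~$2^S$ rows, let
\[
\Phi[A,B]\;\coloneqq\;(A^*\otimes\id)\,J(\Phi)\,(B\otimes\id)\enspace.
\]
This is the result of applying~$\Phi$ to one half of a rank one operator. If~$\Phi$ is a channel, then~$\Phi[A,A]$ is positive semi-definite with trace~$\norm A_2^2$. For a finite family of maps, define
\[
\norm{(\Phi_\alpha)_\alpha}_\diamond\;\coloneqq\;\max_{\norm A_2,\norm B_2\le1}\ \sum_\alpha\norm{\Phi_\alpha[A,B]}_1\enspace.
\]
This is the diamond norm of~$X\mapsto\bigoplus_\alpha\Phi_\alpha(X)$, and square matrices attain the maximum. Submultiplicativity of the diamond norm and the triangle inequality give
\begin{align}
\norm{(\Psi_\beta\Phi_\alpha)_{\alpha,\beta}}_\diamond&\;\le\;\norm{(\Psi_\beta)_\beta}_\diamond\norm{(\Phi_\alpha)_\alpha}_\diamond\enspace,\label{eq-mult}\\
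\Big\|\Big(\sum_\alpha c_{\beta\alpha}\Phi_\alpha\Big)_\beta\Big\|_\diamond&\;\le\;\Big(\max_\alpha\sum_\beta|c_{\beta\alpha}|\Big)\norm{(\Phi_\alpha)_\alpha}_\diamond\enspace.\label{eq-mix}
\end{align}

We use the following standard facts about positive semi-definite matrices.
\begin{itemize}
\item[(F1)] If~$X\preceq\sum_iX_i$, then~$\sqrt X=\sum_i\sqrt{X_i}\,C_i$ for some contractions~$C_i$.
\item[(F2)] The matrix $\left(\begin{smallmatrix}X&Y\\Y^*&X'\end{smallmatrix}\right)$ is positive semi-definite if and only if~$Y=\sqrt X\,E\sqrt{X'}$ for a contraction~$E$.
\item[(F3)] The divergence~$\KL(X\|Y)\coloneqq\Tr(X\ln X-X\ln Y-X+Y)$ is jointly convex. It is at least $\|\sqrt X-\sqrt Y\|_2^2$, and at least~$\Tr(X-2Y)_+$.
\item[(F4)] In dimension~$n$, we have~$-\Tr X\ln X\le\ln(n/\eta)\Tr X+\eta$ for all~$\eta>0$.
\end{itemize}
The first bound in (F3) follows from its scalar case by expanding in the eigenbases of~$X$ and~$Y$. The second follows from its scalar case by measuring the support of~$(X-2Y)_+$ and using data processing. Fact (F4) follows by applying~$x\ln(\theta/x)\le\theta$, with~$\theta=\eta/n$, to each eigenvalue.

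\paragraph{Learners with bounded memory.}
A learner with memory~$S$ has an $S$-qubit register in a fixed initial state. In step~$i$ it applies a channel, which may depend on~$i$, from this register and the $i$-th sample to the register. It ends with a measurement. Classical information that the learner keeps counts towards~$S$. For classical samples, a step amounts to a channel on the register that depends on the value of the sample.

\paragraph{Functions of independent blocks.}
Let~$K=(K_u)_{u\in\cU}$ be a finite family of independent random variables, which we call \emph{blocks}. For~$U\subseteq\cU$, the operator~$\sA_U$ averages a (vector-valued) function of~$K$ over the blocks in~$U$. Define
\[
\nabla_U\coloneqq\prod_{u\in U}(1-\sA_u)\enspace,\qquad\sN_\theta\coloneqq\prod_{u\in\cU}(1-\theta\nabla_u)\qquad(0\le\theta\le1)\enspace.
\]
The \emph{noise operator}~$\sN_\theta$ resamples each block with probability~$\theta$. All these operators commute and are self-adjoint. Every function~$h$ is the sum of its orthogonal components~$h^{=U}\coloneqq\nabla_U\sA_{\cU\setminus U}h$, and~$\sN_\theta$ multiplies~$h^{=U}$ by~$(1-\theta)^{|U|}$. The \emph{degree} of~$h$ is the largest~$|U|$ with~$h^{=U}\ne0$. For matrix-valued functions we write
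\[
\norm h_{L_1}=\E\norm{h(K)}_1\enspace,\qquad\norm h_{L_2}^2=\E\norm{h(K)}_2^2\enspace,\qquad\langle E,h\rangle=\E\Tr\big(E(K)h(K)\big)\enspace.
\]
The next lemma is proved in Appendix~\ref{app-noise}.

\begin{lemma}
\label{lem-noise}
Let~$0<\theta\le1$.
\begin{enumerate}
\item[(a)] For each integer~$d\ge1$ there is a signed measure~$\nu$ on~$[1/(4d^2),1]$, of total variation at most~$2$, such that~$\sQ_d\coloneqq\int\sN_\vartheta\,\mathrm d\nu(\vartheta)$ fixes all functions of degree at most~$d$.
\item[(b)] If~$h$ takes values in the unit ball of a Hilbert space, then $\sum_{|U|=k}\norm{(\nabla_U\sN_\theta h)(K)}^2\le\theta^{-k}$ for every~$k$ and every~$K$.
\item[(c)] Let~$A$ take values in~$2^S\times2^S$ matrices, $S\ge1$, with~$\norm A_{L_2}\le1$ and~$\norm{A(K)}_2\le2^S$ for all~$K$. Then $A'\coloneqq\sqrt{\sN_\theta(AA^*)}$ satisfies~$\sum_u\norm{\nabla_uA'}_{L_2}^2\le4S/\theta$.
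\end{enumerate}
\end{lemma}

\paragraph{Layered Forrelation.}
Given~$C\ge1$, let~$L\coloneqq\lceil140C\rceil$. Let~$r\ge L$ be a multiple of~$4$ that is sufficiently large in terms of~$L$, and let~$N$ tend to infinity through powers of~$2^{80}$. Set
\[
\lambda\coloneqq N^{-1/L},\qquad q\coloneqq N^{1/20},\qquad t\coloneqq N^7,\qquad\delta\coloneqq\frac1{21L}\enspace.
\]
Then~$t^C\le q^L$ and~$t^\delta=N^{1/(3L)}$. Implied constants may depend on any parameter that stays fixed as~$N$ grows. Let~$H$ be the~$N\times N$ Hadamard transform, whose entries are~$\pm N^{-1/2}$.

A \emph{pair} is drawn by choosing a uniform sign~$g$ and a standard Gaussian vector~$X\in\mathbb R^N$, and setting~$Y\coloneqq gHX$. Its \emph{entries} are the~$2N$ numbers~$\sin X_i$ and~$\sin Y_i$. A \emph{block} consists of~$r$ independent pairs. A \emph{key}~$K$ consists of independent blocks indexed by~$\cU\coloneqq[r]\times[N]$. A key determines three things:
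\begin{itemize}
\item the \emph{table}~$F\in[-1,1]^{\cJ}$, which lists the entries of all the pairs, so that~$|\cJ|=2r^2N^2$;
\item for each block~$u$, the product~$G_u$ of the signs of its~$r$ pairs;
\item for each~$x\in[N]^r$, the \emph{mask}~$R(x)\coloneqq\prod_{u\in x}G_u$. Here and below, we identify~$x$ with the set of~$r$ blocks~$\{(c,x(c)):c\in[r]\}$.
\end{itemize}

Draw independent keys~$K^1,\dots,K^L$, with tables~$F^\ell$ and masks~$R^\ell$, and let~$R^0\equiv1$. A sample from~$D$ consists of a uniformly random instance~$(\ell,j,x)\in[L]\times\cJ\times[N]^r$ and a label~$b\in\{\pm1\}$ with
\begin{equation}
\label{eq-label}
\E[\,b\mid\ell,j,x\,]\;=\;\lambda\,F^\ell(j)\,R^{\ell-1}(x)\enspace.
\end{equation}
We call~$\ell$ the \emph{level} of the sample. The target~$G$ is the sign~$G_u$ of the block~$u=(1,1)$ of~$K^L$. A sample has~$O(\log N)=O(\log t)$ bits.

\section{Learning from Padded Quantum Samples}
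\label{sec-upper}

\subsection{The algorithm}

The learner keeps~$2L$ copies of~$\ket\psi$, and uses the remaining copies only to reflect about~$\ket\psi$. We rely on three known procedures, each of which uses~$O(1)$ additional qubits.
\begin{itemize}
\item[(P1)] \emph{Exact amplitude amplification}~\cite{BHMT02}. If~$\Pi$ is a projection and~$a=\norm{\Pi\ket\psi}>0$ is known, then a unitary circuit with~$O(1/a)$ controlled reflections about~$\ket\psi$ and~$\Pi$ maps~$\ket\psi$ to~$\Pi\ket\psi/a$.
\item[(P2)] \emph{Sign extraction}, i.e., singular value transformation by an odd polynomial approximating the sign function~\cite{GSLW19}. For~$\gamma,\eta\in(0,\frac12)$ there is a unitary circuit with~$O(\gamma^{-1}\log\eta^{-1})$ uses of~$V$, $V^*$, and controlled reflections about~$\ket\phi$ with the following property. If~$a=\bra\phi V\ket\phi$ is real and~$|a|\ge\gamma$, it maps~$\ket\phi\ket0$ to a vector within~$\eta$ of~$\operatorname{sgn}(a)\ket\phi\ket0$.
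\item[(P3)] \emph{Reflection from copies}~\cite{LMR14,KLLOY17}. A controlled reflection about~$\ket\psi$ can be implemented to within~$\eta$ in diamond norm from~$O(1/\eta)$ copies of~$\ket\psi$. Each copy takes part in one controlled partial swap and is then discarded.
\end{itemize}

We recursively build a circuit~$\Mask(\ell)$ that approximates~$\ket x\mapsto R^\ell(x)\ket x$. The circuit~$\Mask(0)$ is the identity. Each level~$\ell\ge1$ has its own workspace. It consists of~$O(\log N)$ ancillas, and three registers in the state
\[
\ket\phi\;\coloneqq\;\Big(\frac1{\sqrt N}\sum_{i\in[N]}\ket i\Big)\ket\psi\ket\psi\enspace.
\]
We call these the index register and the two sample registers.

Let~$\ket{\psi_{\ell,j}}$ be the normalised projection of~$\ket\psi$ onto samples with level~$\ell$ and table position~$j$. Whatever the pads, the projection has norm~$(L|\cJ|)^{-1/2}$. By (P1), a circuit~$W_j$ with~$O(N)$ reflections maps~$\ket\psi$ to~$\ket{\psi_{\ell,j}}$, and~$j$ may be supplied in superposition. Let~$Z$ act on a sample register by multiplying by the label~$b$ and applying~$\Mask(\ell-1)$ to~$x$. Put~$U_j\coloneqq W_j^*ZW_j$.

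For a pair~$(X,Y)$ in~$K^\ell$, let~$V$ be the following circuit.
\begin{enumerate}
\item Controlled on the index~$i$, apply~$U_j$ to the first sample register, where~$j$ is the position of~$\sin X_i$.
\item Apply~$H$ to the index register.
\item Controlled on the index~$i$, apply~$U_j$ to the second sample register, where~$j$ is the position of~$\sin Y_i$.
\end{enumerate}
On input~$\ket x$, the circuit~$\Mask(\ell)$ goes through the~$r^2$ pairs in the blocks of~$x$. For each, it applies (P2) to~$V$, with~$\gamma=\lambda^2/4$ and~$\eta=N^{-3}$.

The learner runs these sign circuits for the~$r$ pairs in the target block, controlled on a qubit in the state~$\ket+$. It then measures that qubit in the Hadamard basis.

\subsection{The analysis}

Suppose first that~$\Mask(\ell-1)$ is exact. Then~$Z$ is diagonal and does not touch the pads, so Eq.~\eqref{eq-label} gives
\[
\bra\psi U_j\ket\psi\;=\;\E\big[\,bR^{\ell-1}(x)\mid\ell,j\,\big]\;=\;\lambda F^\ell(j)\enspace.
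\]
Hence~$\bra\phi V\ket\phi=\lambda^2\xi$, where~$\xi\coloneqq\frac1N\sum_{i,i'}\sin(Y_{i'})H_{i'i}\sin(X_i)$.

Standard Gaussians with correlation~$c$ have sines whose product has mean~$e^{-1}\sinh c$. So for either value of~$g$, the mean of~$g\xi$ is~$e^{-1}\sqrt N\sinh(N^{-1/2})\ge1/e$. As a function of~$X$, the quantity~$\xi$ is $(2/\sqrt N)$-Lipschitz. By Gaussian concentration and a union bound, with probability~$1-e^{-\Omega(N)}$ all the pairs satisfy~$g\xi\ge1/4$. Assume this event. Each sign circuit then applies the phase~$g$ and restores the workspace, up to error~$N^{-3}$.

Let~$e_\ell$ be the largest Euclidean error of~$\Mask(\ell)$ on a unit vector in which the workspaces of levels~$1,\dots,\ell$ are in their initial states. Let~$c_\ell$ be the number of reflections about~$\ket\psi$ that it uses. The circuit makes~$M=O(\lambda^{-2}\log N)$ calls to~$\Mask(\ell-1)$; the ideal operation is its own inverse, so the same circuit serves in~$V^*$. Ideal calls leave the lower workspaces untouched. Replacing them with actual calls, from last to first, gives
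\[
e_\ell\le Me_{\ell-1}+r^2N^{-3}\enspace,\qquad\text{while}\qquad c_\ell\le M\big(c_{\ell-1}+O(N)\big)\enspace.
\]
As~$M^L=O(N^2\log^LN)$, we get~$e_L=o(1)$ and~$c_L=O(N^3\log^LN)$. The same bounds hold for the controlled circuit that the learner runs, so it outputs~$G$ with probability~$1-o(1)$.

Finally, we implement each reflection by (P3) with error~$1/(c_L\log N)$. This adds error~$o(1)$, and uses~$2L+O(c_L^2\log N)\le N^7=t$ samples in all. The memory consists of~$L$ workspaces of~$O(\log N+p)$ qubits each. This proves the first part of Theorem~\ref{thm-main}.

\section{Learning from Classical Samples}
\label{sec-lower}

In this section~$S\coloneqq\lfloor N^{1/(3L)}\rfloor$, and all maps act on~$S$ qubits. Note that~$S\le N^{1/60}$.

\subsection{Simple maps and blind maps}

We first define the two properties between which the induction alternates. For a tuple~$\bj$ of table positions, let~$F^\bj$ be the product of the corresponding entries of~$F$.

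\begin{definition}
A channel-valued function~$\Phi$ on~$[-1,1]^\cJ$ is \emph{$(k,\epsilon)$-simple} if there is a polynomial $P(F)=P_0+\sum_\bj F^\bj P_\bj$, with~$\bj$ ranging over tuples of length between~$1$ and~$k$, such that
\[
\norm{(P_\bj)_\bj}_\diamond\le1\qquad\text{and}\qquad\norm{\Phi(F)-P(F)}_\diamond\le\epsilon\quad\text{for all }F\enspace.
\]
\end{definition}

\begin{definition}
A channel-valued function~$\Phi$ of a key~$K$ is \emph{$\epsilon$-blind} if
\begin{enumerate}
\item some function of degree at most~$d\coloneqq N^{1/16}$ is within~$\epsilon$ of~$\Phi$ in diamond norm at every~$K$, and
\item $\norm{\sA_u(G_u\Phi)}_\diamond\le\epsilon$ at every~$K$, for every block~$u$.
\end{enumerate}
\end{definition}

Every channel-valued function is $1$-blind. An average of blind functions is blind with the average of their parameters.

\begin{lemma}
\label{lem-blind}
Let~$k$ be a constant, and let~$\Phi_1,\dots,\Phi_q$ be $(k,\epsilon)$-simple, with~$q\epsilon\le1$. For large~$N$, the composition~$\Phi_q(F)\cdots\Phi_1(F)$, evaluated at the table of~$K$, is $(2q\epsilon+N^{-r/3})$-blind.
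\end{lemma}

\begin{proof}
Let~$W\coloneqq P^{(q)}\cdots P^{(1)}$ be the composition of the approximating polynomials. On~$[-1,1]^\cJ$ it is within~$(1+\epsilon)^q-1\le2q\epsilon$ of the given composition. It has degree at most~$qk\le d$ in the entries, and hence in the blocks. So it suffices to show that~$\norm{\sA_u(G_uW)}_\diamond\le N^{-r/3}$.

By Eq.~\eqref{eq-mix}, at any~$F\in[-1,1]^\cJ$ the family of all partial derivatives of order~$m\ge1$ of a single~$P^{(e)}$ has norm at most~$k^m$. The Leibniz rule distributes~$2r$ derivatives among~$q$ factors in~$q^{2r}$ ways. So Eq.~\eqref{eq-mult} gives
\begin{equation}
\label{eq-deriv}
\norm{\big(\partial_\bj W(F)\big)_{\bj\in\cJ^{2r}}}_\diamond\;\le\;(qk)^{2r}(1+\epsilon)^q\;\le\;3(qk)^{2r}\enspace.
\end{equation}

Fix all the blocks other than~$u$. For~$\gamma\in[-1,1]^r$, let~$w(\gamma)$ be the mean of~$W$ when the $c$-th pair of block~$u$ is generated as~$Y=\gamma_cHX+\sqrt{1-\gamma_c^2}\,X'$, with~$X'$ an independent standard Gaussian vector. Then
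\[
\sA_u(G_uW)\;=\;2^{-r}\sum_{g\in\{\pm1\}^r}g_1\cdots g_r\,w(g)\;=\;2^{-r}\int_{[-1,1]^r}\partial_{\gamma_1}\cdots\partial_{\gamma_r}w(\gamma)\,\mathrm d\gamma\enspace.
\]
By Gaussian integration by parts, $\partial_{\gamma_c}$ acts inside the expectation as~$\sum_{i,i'}H_{i'i}\,\partial_{X_i}\partial_{Y_{i'}}$ on the $c$-th pair. The integrand is thus an average of combinations of the derivatives in Eq.~\eqref{eq-deriv}. Each non-zero coefficient is a product of~$r$ entries of~$H$ and~$2r$ cosines. By Eq.~\eqref{eq-mix}, the integrand has norm at most $3(q^2k^2/\sqrt N)^r=3(k^2N^{-2/5})^r\le N^{-r/3}$.
\end{proof}

\subsection{Few samples are remembered}

The next lemma says that a state of small dimension can depend on \emph{all} the variables in only a few sets of size~$m$. For a function~$\sigma_z$ of a random sequence~$z$, we write~$\sigma_{z_I}\coloneqq\E[\sigma_z\mid z_I]$.

\begin{lemma}
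\label{lem-sparse}
Let~$z_1,\dots,z_T$ be independent and finitely valued, let~$\sigma_z$ be density operators of dimension~$n$, and let~$1\le m\le T$. For the sets~$I\subseteq[T]$ of size~$m$ there are positive semi-definite matrices~$\Delta_I(z_I)$ and~$X_{I,i}(z_{I\setminus\{i\}})$, $i\in I$, such that
\[
\sigma_{z_I}\preceq\Delta_I+\sum_{i\in I}X_{I,i}\enspace,\qquad\Tr X_{I,i}\le2\enspace,\qquad\sum_{|I|=m}\E\Tr\Delta_I\le\big(1+\ln(nT^m)\big)^m\enspace.
\]
\end{lemma}

\begin{proof}
Let~$\Theta_\emptyset\coloneqq\sigma_z$. For~$i$ larger than every element of~$I$, define
\[
\Theta_{I\cup\{i\}}\;\coloneqq\;\Big(\E[\Theta_I\mid z_I,z_{\ge i}]-2\,\E[\Theta_I\mid z_I,z_{>i}]\Big)_+\enspace.
\]
By induction, $\Theta_I$ is positive semi-definite, has trace at most~$1$, and depends only on~$z_I$ and on the variables that come after all of~$I$. By (F3), $\Tr\Theta_{I\cup\{i\}}$ is at most the divergence between the two conditional expectations above. The means of these divergences telescope over~$i$. With~$\tau\coloneqq\E[\Theta_I\mid z_I]$, we get from (F4) that
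\[
\sum_{i}\E\Tr\Theta_{I\cup\{i\}}\;\le\;\E\Tr\Theta_I\ln\Theta_I-\E\Tr\tau\ln\tau\;\le\;\ln(nT^m)\,\E\Tr\Theta_I+T^{-m}\enspace.
\]
So~$a_c\coloneqq\sum_{|I|=c}\E\Tr\Theta_I$ satisfies~$a_0=1$ and~$a_{c+1}\le\ln(nT^m)\,a_c+1$ for~$c<m$. Hence $a_m\le(1+\ln(nT^m))^m$.

Now let~$I=\{i_1<\dots<i_m\}$ and~$I_c\coloneqq\{i_1,\dots,i_c\}$. Apply~$X\preceq2Y+(X-2Y)_+$ to the definition of~$\Theta_{I_c}$, and take the expectation given~$z_I$. This yields
\[
\E[\Theta_{I_{c-1}}\mid z_I]\;\preceq\;2\,\E[\Theta_{I_{c-1}}\mid z_{I\setminus\{i_c\}}]+\E[\Theta_{I_c}\mid z_I]\enspace.
\]
Let~$X_{I,i_c}$ be the first term on the right, let~$\Delta_I\coloneqq\E[\Theta_I\mid z_I]$, and chain these~$m$ inequalities.
\end{proof}

\subsection{The effect of masked samples}

Let~$z=(z_1,\dots,z_T)$, where the~$z_i=(j_i,x_i,b_i)$ are independent and \emph{uniform} in~$\cJ\times[N]^r\times\{\pm1\}$. Let~$K$ be an independent key, and let~$\Phi_z(K)$ be channels. For~$I\subseteq[T]$ and~$\bj\in\cJ^{|I|}$, define
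\[
\Gamma_{I,\bj}(K)\coloneqq\E_z\Big[\mathbf 1[j_I=\bj]\;\Phi_z(K)\prod_{i\in I}b_iR(x_i)\Big]\enspace,\qquad\mu_m(K)\coloneqq\norm{\big(\Gamma_{I,\bj}(K)\big)_{|I|=m,\,\bj}}_\diamond\enspace.
\]
These maps will be the coefficients of a channel as a polynomial in the table of the next level. Clearly~$\mu_m\le T^m$. For blind channels, the number of samples in this bound can be replaced with the size of the memory.

\begin{proposition}
\label{prop-key}
Let~$m\ge1$ be a constant and~$T\le N^L$. Suppose each~$\Phi_z$ is $\epsilon_z$-blind, and that~$\epsilon\coloneqq\E_z\epsilon_z$ satisfies
\begin{equation}
\label{eq-small}
T^m\big(\epsilon+N^{-r/16}\big)\;\le\;1\enspace.
\end{equation}
Then, for large~$N$, we have~$\mu_m(K)\le cS^m$ except with probability~$2^{-S}$, where~$c$ depends only on~$L,r,m$.
\end{proposition}

The input that attains the norm~$\mu_m(K)$ depends on~$K$. So, for matrix-valued functions~$A,B$ of~$K$, let
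\[
\val(A,B)\;\coloneqq\;\E_K\sum_{|I|=m,\,\bj}\big\|\Gamma_{I,\bj}(K)[A(K),B(K)]\big\|_1\enspace.
\]
This is a seminorm in each argument, and is at most~$T^m\norm A_{L_2}\norm B_{L_2}$. We begin with inputs of low degree.

\begin{lemma}
\label{lem-low}
In the setting of Proposition~\ref{prop-key}, let~$A,B$ take values in~$2^S\times2^S$ matrices, have degree at most~$N^{1/4}$, and satisfy~$\norm A_{L_2},\norm B_{L_2}\le1$. Then~$\val(A,B)=O(S^m)$.
\end{lemma}

\begin{proof}
Place the two matrices side by side to form~$w\coloneqq(A\ \,B)$, and let~$\sigma_z\coloneqq\Phi_z[w,w]$. At each~$K$ this is a positive semi-definite matrix of dimension~$2^{2S+1}$. Its trace is~$\omega(K)\coloneqq\norm{w(K)}_2^2$, and~$\E\,\omega\le2$. Define the functions
\[
h_{z_I}\;\coloneqq\;\sigma_{z_I}\prod_{i\in I}R(x_i)
\]
of~$K$. Since~$\Gamma_{I,\bj}[A,B]$ is a submatrix of~$\Gamma_{I,\bj}[w,w]$, duality for the trace norm gives contractions~$E_{I,\bj}(K)$ such that
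\begin{equation}
\label{eq-dual}
\val(A,B)\;\le\;\sum_{|I|=m}\E_{z_I}\big|\langle E_{I,j_I},h_{z_I}\rangle\big|\enspace.
\end{equation}
It is important that~$E_{I,j_I}$ does not depend on the~$x_i$.

For~$x\in[N]^r$, let
\[
\Pi_x\;\coloneqq\;\sum_{U\subseteq x,\ |U|>r/4}\nabla_U\sA_{x\setminus U}\enspace.
\]
This is the orthogonal projection onto the components that involve more than~$r/4$ blocks of~$x$. Let~$\Pi\coloneqq\prod_{i\in I}\Pi_{x_i}$, and let~$\sQ\coloneqq\sQ_{3N^{1/4}}$ be as in Lemma~\ref{lem-noise}(a). These operators are signed combinations of averaging operators with total weight~$O(1)$. So they increase~$L_1$ norms and supremum norms by at most a constant factor.

\medskip\noindent\emph{Step 1: $\sQ\Pi$ nearly fixes~$h_{z_I}$.} Fix~$I$, and write~$h=h_{z_I}$ and~$\Phi=\Phi_{z_I}$. The function~$\Phi$ is $\epsilon_{z_I}$-blind. We claim that
\begin{equation}
\label{eq-fix}
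\E_{z_I}\norm{h-\sQ\Pi h}_{L_1}\;=\;O\big(\epsilon+N^{-r/16}\big)\enspace.
\end{equation}
By the first condition of blindness, $h$ is within~$2\epsilon_{z_I}$ in~$L_1$ of a function of degree at most $2N^{1/4}+d+rm\le3N^{1/4}$. So~$\norm{h-\sQ h}_{L_1}=O(\epsilon_{z_I})$. By telescoping, it remains to bound the mean of~$\norm{(1-\Pi_x)h}_{L_1}$, where~$x=x_i$ for one~$i\in I$.

A fixed set of at most~$n$ blocks contains~$r/4$ or more blocks of a random~$x$ with probability at most~$2^r(n/N)^{r/4}$. This has two consequences.

First, applying it to each orthogonal component of~$w$ gives~$\E_x\norm{\Pi_xw}_{L_2}^2=O(N^{-3r/16})$. So at an average cost of~$O(N^{-3r/32})$ in~$L_1$, we may replace~$w$ in the definition of~$h$ with
\[
(1-\Pi_x)w\;=\sum_{U\subseteq x,\ |U|\le r/4}w_U\enspace,\qquad w_U\coloneqq\nabla_U\sA_{x\setminus U}w\enspace.
\]
Second, except with probability~$O(N^{-r/4})$, fewer than~$r/4$ blocks of~$x$ occur in the other~$x_{i'}$, $i'\in I$. We may assume this as well.

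After the replacement, $(1-\Pi_x)h$ is a sum of~$O(1)$ terms of the form
\[
\nabla_U\sA_{x\setminus U}\Big(\Phi[w_{U'},w_{U''}]\prod_{i'\in I}R(x_{i'})\Big)\enspace,\qquad|U|,|U'|,|U''|\le r/4\enspace.
\]
For each term, some block~$u\in x$ lies outside~$U\cup U'\cup U''$ and outside the other~$x_{i'}$. The functions~$w_{U'},w_{U''}$ do not depend on~$K_u$, and the product of masks depends on it only through a single factor~$G_u$. The operator~$\sA_{x\setminus U}$ includes~$\sA_u$. Applying~$\sA_u$ first produces~$\pm\big(\sA_u(G_u\Phi)\big)[w_{U'},w_{U''}]$. By the second condition of blindness, this has~$L_1$ norm at most~$2\epsilon_{z_I}$. This proves Eq.~\eqref{eq-fix}.

Let~$\widetilde E_{z_I}\coloneqq\Pi\sQ E_{I,j_I}$. Its operator norm is~$O(1)$ at every~$K$. By self-adjointness and Eqs.~\eqref{eq-small}, \eqref{eq-dual}, and~\eqref{eq-fix},
\begin{equation}
\label{eq-tilde}
\val(A,B)\;\le\;O(1)+\E_K\sum_{|I|=m}\E_{z_I}\big|\Tr\big(\widetilde E_{z_I}(K)\,\sigma_{z_I}(K)\big)\big|\enspace.
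\end{equation}

\medskip\noindent\emph{Step 2: $\widetilde E_{z_I}$ is small on a matrix that does not depend on~$x_i$.} Fix~$K$, an index~$i\in I$, all of~$z_I$ except~$x_i$, and a matrix~$Y$. We claim that
\begin{equation}
\label{eq-light}
\E_{x_i}\big\|\widetilde E_{z_I}(K)\,Y\big\|_2\;=\;O(N^{-r/16})\norm Y_2\enspace,
\end{equation}
and that the same holds for the adjoint of~$\widetilde E_{z_I}(K)$.

Let~$\theta\coloneqq1/(36\sqrt N)$. Every noise operator in the definition of~$\sQ$ is the product of~$\sN_\theta$ and another noise operator. So~$\widetilde E_{z_I}=\Pi_{x_i}\sN_\theta E'$, where the function~$E'$ does not depend on~$x_i$ and has operator norm~$O(1)$ everywhere. Substituting~$\sA_u=1-\nabla_u$ expresses~$\Pi_{x_i}$ as a combination, with bounded coefficients, of the operators~$\nabla_U$ with~$U\subseteq x_i$ and~$|U|>r/4$. A set of~$k$ blocks is contained in~$x_i$ with probability at most~$N^{-k}$. Lemma~\ref{lem-noise}(b), applied to the function~$E'Y$ with the Frobenius norm, now gives
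\[
\E_{x_i}\big\|\widetilde E_{z_I}(K)Y\big\|_2^2\;\le\;O(1)\sum_{r/4<k\le r}N^{-k}\sum_{|U|=k}\big\|\nabla_U\sN_\theta(E'Y)(K)\big\|_2^2\;=\;O\big((\theta N)^{-r/4}\big)\norm Y_2^2\enspace.
\]
This implies Eq.~\eqref{eq-light}. The argument for the adjoint is the same.

\medskip\noindent\emph{Step 3: remembered and forgotten samples.} Fix~$K$ with~$\omega=\omega(K)>0$. Apply Lemma~\ref{lem-sparse} to~$\sigma_z(K)/\omega$, and multiply the resulting matrices by~$\omega$. By (F1),
\[
v\coloneqq\sqrt{\sigma_{z_I}}\;=\;v_0+\sum_{i\in I}\sqrt{X_{I,i}}\,C_i\enspace,\qquad v_0\coloneqq\sqrt{\Delta_I}\,C_0\enspace,
\]
for contractions~$C_0,C_i$ that depend on~$z_I$. Thus
\[
\sigma_{z_I}\;=\;v_0v_0^*+\sum_{i\in I}\Big(\sqrt{X_{I,i}}\,C_i\,v^*+v_0\,C_i^*\sqrt{X_{I,i}}\Big)\enspace.
\]
The matrices~$v$, $\sqrt{X_{I,i}}$, and hence~$v_0$ have Frobenius norm~$O(\sqrt\omega)$, and~$X_{I,i}$ does not depend on~$x_i$. By the Cauchy--Schwarz inequality and Step~2 with~$Y=\sqrt{X_{I,i}}$,
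\[
\E_{z_I}\big|\Tr\big(\widetilde E_{z_I}\sigma_{z_I}\big)\big|\;\le\;O(1)\,\E_{z_I}\Tr\Delta_I+O(N^{-r/16})\,\omega\enspace.
\]
As~$\ln T=O(S)$, Lemma~\ref{lem-sparse} and Eq.~\eqref{eq-small} bound the sum over~$I$ by~$O(S^m)\,\omega$. Substituting in Eq.~\eqref{eq-tilde} completes the proof.
\end{proof}

We now pass to arbitrary inputs. One approximation by a low degree input leaves an error that is too large in comparison with~$T^m$. However, the error term is a quantity of the same kind, so we can iterate.

\begin{proof}[Proof of Proposition~\ref{prop-key}]
Let~$\mathcal V(\Lambda)$ be the supremum of~$\val(A,B)$ over square~$A,B$ that have~$L_2$ norm at most~$1$, and Frobenius norm at most~$\Lambda$ at every~$K$. Let~$\eta\coloneqq N^{-1/40}$. We show that
\begin{equation}
\label{eq-rec}
\mathcal V(\Lambda)\;\le\;O(S^m)+4\eta\,\mathcal V(2\Lambda/\eta)\qquad\text{for }\Lambda\le2^S\enspace.
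\end{equation}

Take such~$A,B$, and abbreviate~$(I,\bj)$ as~$\alpha$. For suitable contractions~$E_\alpha(K)$,
\[
\val(A,B)=\sum_\alpha\langle Y_\alpha,J(\Gamma_\alpha)\rangle\enspace,\qquad Y_\alpha\coloneqq(B\otimes\id)E_\alpha(A^*\otimes\id)\enspace.
\]
The block matrix with diagonal blocks~$BB^*\otimes\id$ and~$AA^*\otimes\id$ and upper right block~$Y_\alpha$ is positive semi-definite. Averaging preserves this property. So by (F2), for every~$\theta$ there are contractions~$E'_\alpha(K)$ with
\[
\sN_\theta Y_\alpha=(B_\theta\otimes\id)E'_\alpha(A_\theta\otimes\id)\enspace,\qquad A_\theta\coloneqq\sqrt{\sN_\theta(AA^*)}\enspace,\quad B_\theta\coloneqq\sqrt{\sN_\theta(BB^*)}\enspace.
\]
The functions~$A_\theta,B_\theta$ obey the same norm constraints as~$A,B$.

By blindness, at every~$K$ the family~$(\Gamma_\alpha)$ is within~$T^m\epsilon\le1$ of a family of degree at most~$d+rm\le2d$. Replace~$(\Gamma_\alpha)$ with this family, insert~$\sQ_{2d}$, move it onto~$Y_\alpha$, and change the family back. We obtain
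\begin{equation}
\label{eq-smooth}
\val(A,B)\;\le\;3+2\sup_{\theta\ge1/(16d^2)}\val(A_\theta,B_\theta)\enspace.
\end{equation}

Fix such a~$\theta$. Let~$\theta'\coloneqq N^{-1/5}$, and write~$A_\theta=A'+A''$ with~$A'\coloneqq\sN_{\theta'}A_\theta$. Split~$B_\theta=B'+B''$ likewise. Since~$(1-(1-\theta')^k)^2\le\theta'k$, Lemma~\ref{lem-noise}(c) gives
\[
\norm{A''}_{L_2}^2\;\le\;\theta'\sum_u\norm{\nabla_uA_\theta}_{L_2}^2\;\le\;64\,\theta'Sd^2\;\le\;64N^{-7/120}\;\le\;\eta^2\enspace.
\]
Moreover, $\norm{A''(K)}_2\le2\Lambda$ everywhere. The same bounds hold for~$B''$. Therefore
\[
\val(A_\theta,B_\theta)\;\le\;\val(A',B')+\val(A'',B')+\val(A_\theta,B'')\;\le\;\val(A',B')+2\eta\,\mathcal V(2\Lambda/\eta)\enspace.
\]
The parts of~$A'$ and~$B'$ of degree above~$N^{1/4}$ have~$L_2$ norm at most~$\exp(-N^{1/20})$, and removing them changes~$\val(A',B')$ by~$o(1)$. So~$\val(A',B')=O(S^m)$ by Lemma~\ref{lem-low}. With Eq.~\eqref{eq-smooth}, this proves Eq.~\eqref{eq-rec}.

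Starting from~$\Lambda=2^{S/2}$, apply Eq.~\eqref{eq-rec} a total of~$80Lm$ times, and then use~$\mathcal V\le T^m\le N^{Lm}$. The argument of~$\mathcal V$ grows by a factor polynomial in~$N$, so it stays below~$2^S$. We conclude that~$\mathcal V(2^{S/2})\le cS^m$ for a constant~$c$.

Finally, suppose that the event~$\mu_m(K)>cS^m$ has probability~$\beta\ge2^{-S}$. On this event, let~$A(K),B(K)$ be~$\beta^{-1/2}$ times matrices that attain~$\mu_m(K)$. Elsewhere let them be~$0$. They are admissible for~$\mathcal V(2^{S/2})$, but~$\val(A,B)>cS^m$, a contradiction.
\end{proof}

\subsection{The induction}

A \emph{program on~$\ell$ levels} is a sequence of steps, chosen independently of the keys. In each step it receives one fresh classical sample from \emph{each} of the levels~$1,\dots,\ell$, and applies a channel that depends on these samples. Its \emph{length} is the number of steps. Its \emph{channel} is the composition of the steps, averaged over the samples.

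Fix the keys~$K^{<\ell}\coloneqq(K^1,\dots,K^{\ell-1})$. The channel is then a function of the table~$F^\ell$, which Eq.~\eqref{eq-label} defines on all of~$[-1,1]^\cJ$. Through the table, it is also a function of~$K^\ell$.

\begin{proposition}
\label{prop-ind}
For every~$\ell\in[L]$ and~$a>0$ there is a constant~$k$ such that the following hold for all sufficiently large~$r$, once~$N$ is large enough.
\begin{enumerate}
\item[$(\mathrm S_\ell)$] The channel of any program on~$\ell$ levels of length at most~$q^{\ell-1}$ is $(k,N^{-a})$-simple in~$F^\ell$, except with probability~$N^{-a}$ over~$K^{<\ell}$.
\item[$(\mathrm B_\ell)$] The channel of any program on~$\ell$ levels of length at most~$q^\ell$ is $\epsilon$-blind in~$K^\ell$, where~$\epsilon$ is a function of~$K^{<\ell}$ with mean at most~$N^{-a}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove~$(\mathrm S_1),(\mathrm B_1),(\mathrm S_2),\dots$ in turn, each for all~$a$.

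\medskip\noindent\emph{The statement~$(\mathrm S_1)$.} With~$z$ uniform, a single step has the channel~$\E_z[(1+\lambda bF(j))\Phi_z]$. This is affine in~$F$, and its family of linear coefficients has norm at most~$\lambda\le1$.

\medskip\noindent\emph{From~$(\mathrm S_\ell)$ to~$(\mathrm B_\ell)$.} Split the program into~$q$ consecutive, possibly empty, programs of length at most~$q^{\ell-1}$. Apply~$(\mathrm S_\ell)$ with exponent~$a+1$ to each. If all of them are simple, use Lemma~\ref{lem-blind}; otherwise take~$\epsilon=1$. The mean of~$\epsilon$ is at most~$3qN^{-a-1}+N^{-r/3}\le N^{-a}$.

\medskip\noindent\emph{From~$(\mathrm B_\ell)$ to~$(\mathrm S_{\ell+1})$.} Let~$k\coloneqq\lceil2L(a+L)\rceil$, and consider a program on~$\ell+1$ levels of length~$T\le q^\ell\le N^L$. Take its first~$\tau\le T$ steps, and fix the samples of level~$\ell+1$ in these steps to values~$z$. What remains is a program on~$\ell$ levels, with some channel~$\Phi^\tau_z(K^\ell)$. Let~$\Gamma^\tau_{I,\bj}$ and~$\mu^\tau_m$ be the associated quantities from Proposition~\ref{prop-key}.

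Apply~$(\mathrm B_\ell)$ with exponent~$Lk+L+a+1$ for each~$z$, and average over uniform~$z$. By the Markov inequality, and for~$r>16Lk$, Eq.~\eqref{eq-small} holds for all~$m\le k$ except with probability~$2N^{-L-a-1}$ over~$K^{<\ell}$. Now use Proposition~\ref{prop-key} and a union bound over~$\tau$ and~$m$. Except with probability~$N^{-a}$ over~$K^1,\dots,K^\ell$,
\begin{equation}
\label{eq-coeff}
\lambda^m\mu^\tau_m\;=\;O\big((\lambda S)^m\big)\;\le\;N^{-m/(2L)}\qquad\text{for all }\tau\le T,\ 1\le m\le k\enspace.
\end{equation}
Fix keys for which this holds.

When the table of level~$\ell+1$ is~$F$, a sample of that level has density~$1+\lambda bR^\ell(x)F(j)$ with respect to the uniform distribution. Expanding the product of these densities shows that the channel of the program is
\[
\Phi(F)\;=\;\sum_{I\subseteq[T]}\lambda^{|I|}\sum_\bj F^\bj\,\Gamma^T_{I,\bj}\enspace.
\]
Let~$P(F)$ be the sum of the terms with~$|I|<k$. By Eqs.~\eqref{eq-mix} and~\eqref{eq-coeff}, its family of non-constant coefficients has norm at most~$\sum_{m\ge1}N^{-m/(2L)}\le1$.

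As in Forbes and Kelley~\cite{FK18}, we group the other terms by the $k$-th smallest element~$\tau$ of~$I$. Summing over the later elements of~$I$ reassembles the channel~$\Phi^{>\tau}(F)$ of the steps after~$\tau$. So
\[
\Phi(F)-P(F)\;=\;\sum_{\tau\le T}\Phi^{>\tau}(F)\,\Big(\lambda^k\sum_{|I|=k,\ \max I=\tau}\ \sum_\bj F^\bj\,\Gamma^\tau_{I,\bj}\Big)\enspace.
\]
Channels have diamond norm~$1$. By Eqs.~\eqref{eq-mix} and~\eqref{eq-coeff}, the right hand side has norm at most $TN^{-k/(2L)}\le N^{-a}$ for all~$F\in[-1,1]^\cJ$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm-main}]
Fix~$r$ so that~$(\mathrm B_L)$ holds with~$a=1$. This choice depends only on~$L$. A learner with at most~$t^\delta$ qubits and at most~$t^C\le q^L$ samples is simulated by a program on~$L$ levels, which in each step uses the sample of a uniformly random level. Let~$\Phi$ be its channel. By the second condition of blindness for the target block, $\norm{\E[G\,\Phi]}_\diamond\le1/N$, where the mean is over all the keys. So the sign~$\widehat G$ output by the learner satisfies~$|\E[G\widehat G]|\le1/N$. It equals~$G$ with probability at most~$\frac12+\frac1{2N}$.
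\end{proof}

\section{The Role of the Pad Length}
\label{sec-pads}

\subsection{The averaged ensemble}

Consider the setting of Theorem~\ref{thm-pads}. Let~$\rho\coloneqq\sum_zD(z)\ketbra zz\otimes\id/2^p$ be a classical sample with a fresh pad. Define
\[
\sigma\coloneqq\E_f\,\ketbra\psi\psi^{\otimes T}\enspace,\qquad\Omega_i\coloneqq\sum_{\pi}\pi\,\rho^{\otimes i}\enspace,
\]
where~$\pi$ ranges over the permutations of~$i$ registers. Each~$\Omega_i$ is positive semi-definite. Since~$\norm\rho\le2^{-p}$, counting cycles gives $\Tr\Omega_i\le\prod_{c<i}(1+c2^{-p})\le1+\kappa$ for~$i\le T$.

\begin{lemma}
\label{lem-ensemble}
We have~$\norm{\sigma-\Omega_T}_1\le4\sqrt\kappa$.
\end{lemma}

\begin{proof}
Let~$\Pi_1$ project onto tuples~$\bz$ of distinct samples. Let~$\Pi_2$ project every pad onto the orthogonal complement of the uniform superposition, and let~$\Pi\coloneqq\Pi_1\Pi_2$. A union bound gives~$\Tr\Pi\sigma\ge1-\kappa$. So~$\norm{\sigma-\Pi\sigma\Pi}_1\le2\sqrt\kappa$ by the gentle measurement lemma.

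A projected pad is a random vector with mean zero. Hence the block of~$\Pi\sigma\Pi$ indexed by~$(\bz,\bz')$ vanishes unless~$\bz=\pi\bz'$ for a permutation~$\pi$. In that case the block is~$2^{-pT}\prod_iD(z_i)$ times~$\pi\Pi_2$. This says that~$\Pi\sigma\Pi=\Pi\,\Omega_T$. As~$\Pi$ commutes with~$\Omega_T$, we have $\norm{\Omega_T-\Pi\,\Omega_T}_1=\Tr\Omega_T-\Tr\Pi\sigma\le2\kappa$.
\end{proof}

\subsection{Comparison with classical samples}

\begin{proof}[Proof of Theorem~\ref{thm-pads}]
For the first part, attach fresh random pads to the classical samples. If the samples are distinct, output the uniform superposition over their~$T!$ orderings. This case contributes~$\Pi_1\Omega_T$ to the output, which is within~$2\kappa$ of~$\Omega_T$ by the preceding proof. The other case has probability at most~$\kappa$. Now apply Lemma~\ref{lem-ensemble}.

For the second part, by the same lemma it suffices to compare the inputs~$\Omega_T$ and~$\rho^{\otimes T}$. We pass between them through the operators~$\Omega_i\otimes\rho^{\otimes(T-i)}$. If~$\mathrm{SWAP}_c$ exchanges registers~$c$ and~$i+1$, then
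\[
\Omega_{i+1}-\Omega_i\otimes\rho\;=\;\sum_{c\le i}\mathrm{SWAP}_c\,(\Omega_i\otimes\rho)\enspace.
\]
Fix the samples after the $(i+1)$-th to~$\rho$, and expand the memory after step~$i$ in matrix units. The measurement operator of the given event on the first~$i+1$ samples then becomes a sum of~$4^S$ terms~$X\otimes Y$. Here~$X$ acts on the first~$i$ samples, $Y$ acts on the next one, and both are contractions. Tracing out register~$i+1$ turns~$(\id\otimes Y)\,\mathrm{SWAP}_c\,(\id\otimes\rho)$ into a product of~$Y$ and~$\rho$ on register~$c$. So
\[
\big|\Tr\big[(X\otimes Y)\,\mathrm{SWAP}_c\,(\Omega_i\otimes\rho)\big]\big|\;\le\;\norm\rho\,\Tr\Omega_i\;\le\;2^{1-p}\enspace.
\]
Summing over the terms, and over~$c$ and~$i$, bounds the difference by~$2T^22^{2S-p}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-tight}]
The upper bound is the first part of Theorem~\ref{thm-main}. For the lower bound, consider a learner with~$S\le p/4$ qubits and~$T\le t^C\le N^{L/20}$ padded samples. In Layered Forrelation, $\sum_zD(z)^2\le N^{-r}\le N^{-L}$. As~$p\ge5C\log t$, both~$\kappa$ and~$T^22^{2S-p}$ are~$o(1)$. By Theorem~\ref{thm-pads}, the success probability changes by~$o(1)$ if the learner receives classical samples and attaches fresh pads itself. Since~$S\le t^\delta$, this probability is at most~$\frac12+o(1)$.
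\end{proof}

\appendix

\section{Properties of the Noise Operator}
\label{app-noise}

We prove Lemma~\ref{lem-noise}. Part~(a) is an extrapolation argument of the kind used in Ref.~\cite{EI20}, and part~(b) is related to the derivative formula in Ref.~\cite{IHV20}.

\paragraph{Part (a).}
Let~$\theta_0\coloneqq1/(4d^2)$, and let~$P$ be a real polynomial of degree at most~$d$. The Markov brothers' inequality gives~$|P'|\le2d^2\max_{[0,1]}|P|$ on~$[0,1]$. So
\[
\max_{[0,1]}|P|\;\le\;\max_{[\theta_0,1]}|P|+\tfrac12\max_{[0,1]}|P|\enspace,
\]
and hence~$|P(0)|\le2\max_{[\theta_0,1]}|P|$. By the Hahn--Banach and Riesz theorems, there is a signed measure~$\nu$ on~$[\theta_0,1]$, of total variation at most~$2$, with~$P(0)=\int P\,\mathrm d\nu$ for all such~$P$. Apply this to~$P(\vartheta)=(1-\vartheta)^k$ for~$k\le d$.

\paragraph{Part (b).}
The case~$\theta=1$ is trivial, so let~$\theta<1$. Let~$V\subseteq\cU$ contain each block independently with probability~$\theta$. Writing~$1-\mathbf 1[u\in V]\nabla_u=(1-\theta\nabla_u)+(\theta-\mathbf 1[u\in V])\nabla_u$, and using~$\nabla_u(1-\theta\nabla_u)=(1-\theta)\nabla_u$, we get
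\[
(\sA_Vh)(K)\;=\;\sum_U\Big(\prod_{u\in U}\frac{\theta-\mathbf 1[u\in V]}{1-\theta}\Big)(\nabla_U\sN_\theta h)(K)\enspace.
\]
The left hand side has norm at most~$1$. As functions of~$V$, the scalar coefficients are orthogonal, with mean squares~$(\theta/(1-\theta))^{|U|}\ge\theta^{|U|}$. The claim follows from the Parseval identity.

\paragraph{Part (c).}
Again let~$\theta<1$. By adding a small multiple of the identity and taking a limit, we may assume that~$X\coloneqq AA^*$ is uniformly positive definite. For~$s\ge0$, let
\[
X_s\coloneqq\sN_{1-e^{-s}}X\enspace,\qquad\varphi(s)\coloneqq\E\Tr X_s\ln X_s\enspace,\qquad\mathcal I(s)\coloneqq\sum_u\E\,\KL(X_s\|\sA_uX_s)\enspace.
\]
We have~$\frac{\mathrm d}{\mathrm ds}X_s=-\sum_u\nabla_uX_s$, and~$\nabla_uX_s$ is orthogonal to every function that does not depend on~$K_u$. Therefore
\[
-\varphi'(s)\;=\;\sum_u\E\Tr\big[(X_s-\sA_uX_s)(\ln X_s-\ln\sA_uX_s)\big]\;\ge\;\mathcal I(s)\enspace,
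\]
as each trace is the sum of the divergences in the two directions. The noise operators form a semigroup in~$s$ and commute with~$\sA_u$. So joint convexity implies that~$\mathcal I$ is non-increasing, and~$s\,\mathcal I(s)\le\varphi(0)-\varphi(s)$.

Since~$\norm X\le4^S$ and~$\E\Tr X\le1$, we have~$\varphi(0)\le2S\ln2$. By (F4) with~$\eta=1$, we have~$-\varphi(s)\le S\ln2+1$. Thus~$\mathcal I(s)\le4S/s$. Take~$s\coloneqq-\ln(1-\theta)\ge\theta$, so that~$A'=\sqrt{X_s}$. Among the functions that do not depend on~$K_u$, the one closest to~$A'$ in~$L_2$ is~$\sA_uA'$. So (F3) gives
\[
\sum_u\norm{\nabla_uA'}_{L_2}^2\;\le\;\sum_u\big\|\sqrt{X_s}-\sqrt{\sA_uX_s}\big\|_{L_2}^2\;\le\;\mathcal I(s)\;\le\;\frac{4S}\theta\enspace.
\]

\end{document}
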